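# Minimax-Optimal Conformal Coverage under Covariate Shift via Target Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction sets calibrated on one population can lose their coverage on another. Kernel Mean Matching (KMM) corrects for covariate shift without estimating a density ratio. However, the coverage bound of Laghuvarapu, Deb and Sun (2026) pays $B_{\mathcal H}/\sqrt m$ when the conditional score distribution has RKHS norm $B_{\mathcal H}$ and $m$ target points are observed. We determine the optimal replacement for this term. Let $N$ be the effective sample size, and let $T_D$ be the sum of the kernel eigenvalues beyond the $D$-th. Under a bounded density ratio, selective KMM has coverage error of order
$$N^{-1/2}+\varepsilon+\min_{D\ge1}\Big\{\frac DN+B_{\mathcal H}\sqrt{\frac{T_D}N}\Big\}$$
on the whole target population, where $\varepsilon$ is the approximation error. Among guarantees conditional on the calibration covariates, this rate is minimax for every spectral decay, with no logarithmic gap. Standard KMM does not attain it. Under partial overlap, we bound the error on the selected points and identify the largest sustainable yield. In classification with $K$ labels and a bounded kernel, the earlier bound is at least $1/K$, whereas ours gives $N^{-1/2}$ for smooth class probabilities.

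## 1 Introduction

Conformal prediction turns a trained model into prediction sets of prescribed coverage, provided calibration and test data are exchangeable (Vovk et al., 2005). Under covariate shift, weighting by the density ratio restores the guarantee (Tibshirani et al., 2019). Training-conditional coverage with a known ratio is now well understood (Pournaderi, 2026; Isaev et al., 2026). Guarantees for an estimated ratio depend on its accuracy, either directly (Wang and Goel, 2026) or through a product of errors (Yang et al., 2024).

KMM avoids estimating the ratio by choosing bounded weights that match kernel means (Huang et al., 2007). Laghuvarapu, Deb and Sun (2026), henceforth LDS, bound the resulting coverage error by $B_{\mathcal H}$ times a maximum mean discrepancy (MMD), plus approximation and variance terms. That MMD is measured against the target population, so it is of order $m^{-1/2}$ even if the target sample is matched perfectly. LDS also propose a selective program that may discard target points, related to those of Kallus and Santacatterina (2019) and Segovia-Martín et al. (2023). They prove no coverage bound for it.

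The question is how well two random samples can be matched. Standard analyses compare the fitted weights with the true ratio and obtain a discrepancy of order $n^{-1/2}$ (Yu and Szepesvári, 2012; Kallus, 2020). Signed weights can do better, either without shift (Chatalic et al., 2022) or under conditions on the eigenfunctions (Hirshberg et al., 2019). For nonnegative weights on an i.i.d. pool without shift, Hayakawa (2026) obtains $\sqrt{T_D}+D/n$. Neumayer et al. (2026) construct optimal positive quadrature rules from random nodes for a given measure. Here both distributions are unknown, the nodes are imposed, and the weights are capped. Trimming is known to accelerate matching in Wasserstein distance (del Barrio and Matrán, 2013). We quantify its effect for kernels and derive the consequences for coverage.

> **Main Contributions**
>
> 1. We show that giving up a fraction $O(D/N)$ of the target sample reduces the discrepancy to $O(\sqrt{T_D/N})$. This trade-off is sharp, and needs no condition on the eigenfunctions or on the smoothness of the densities (Theorems 2 and 5).
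> 2. We deduce coverage bounds for the selected points and for the whole population, at all levels simultaneously (Theorem 4).
> 3. We prove a matching lower bound and show that standard KMM fails to attain it (Theorem 5 and Proposition 2).
> 4. We allow approximation in $L^1$. This removes a constant floor in classification and leads to a root-$N$ rate (Section 4).

## 2 Preliminaries

### 2.1 Conformal Prediction under Covariate Shift

Let $(X_i,Y_i)_{i\le n}$ be i.i.d. calibration pairs with $X_i\sim P$. Let $Z_1,\dots,Z_m$ be an independent i.i.d. sample of target covariates with law $Q$. The conditional law of $Y$ given $X$ is common to both populations. For a fixed real-valued score $s$, put
$$S_i=s(X_i,Y_i),\qquad g_t(x)=\mathbb P(s(x,Y)\le t\mid X=x),\qquad F(t)=Qg_t .$$
Here $Qf=\int f\,dQ$, and $P_n,Q_m$ denote the empirical covariate measures. The set $\{y:s(x,y)\le t\}$ has target coverage $F(t)$. We assume that $F$ is continuous.

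### 2.2 Kernel Mean Matching with Target Selection

Let $k$ be a measurable kernel with separable RKHS $\mathcal H$ and feature map $\varphi$, and suppose $\mathbb E\,k(Z_1,Z_1)<\infty$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\mathbb E[\varphi(Z_1)\otimes\varphi(Z_1)]$, and set
$$T_D=\sum_{j>D}\sigma_j=\min_{\dim E\le D}\mathbb E\operatorname{dist}^2(\varphi(Z_1),E).$$

Fix a cap $B\ge1$, a tolerance $\varepsilon_0\in[0,1)$ and a yield $\tau\in[0,1]$. With bars denoting averages, selective KMM minimizes
$$\Delta(w,a)=\Big\|\frac1n\sum_iw_i\varphi(X_i)-\frac1m\sum_ja_j\varphi(Z_j)\Big\|_{\mathcal H}$$
subject to $\bar a\ge\tau$ and
$$w\in[0,B]^n,\qquad a\in[0,1]^m,\qquad|\bar w-\bar a|\le\varepsilon_0. \tag{1}$$
Write $\Delta_\tau$ for the minimum. Standard KMM is the case $\tau=1$. A *solution* is any minimizer chosen measurably from the covariates.

The conformal threshold and the coverage on the selected points are
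$$\hat q=\inf\Big\{t:\frac1n\sum_iw_i\mathbf 1\{S_i\le t\}\ge(1-\alpha)\bar w\Big\},\qquad F_a(\hat q)=\frac{\sum_ja_j\,g_{\hat q}(Z_j)}{\sum_ja_j}.$$

**Theorem 1** (LDS, Theorem 3). *Suppose the calibration scores are almost surely distinct. Suppose also that each $g_t$ is within $\varepsilon_\infty$, in supremum norm, of a function of $\mathcal H$-norm at most $B_{\mathcal H}$. Let $\widehat P^w$ be the normalized KMM-weighted sample, and let $\mathrm{ESS}=(\sum w_i)^2/\sum w_i^2$. Then, given the covariates, with probability at least $1-\delta$,*
$$|F(\hat q)-(1-\alpha)|\le B_{\mathcal H}\,\mathrm{MMD}(\widehat P^w,Q)+2\varepsilon_\infty+\Big(5+\sqrt{\tfrac12\log\tfrac1\delta}\Big)\mathrm{ESS}^{-1/2}.$$

We use a weaker approximation condition.

**Assumption A.** For every $t\in\mathbb R\cup\{+\infty\}$ there are $\tilde g_t\in\mathcal H$ and a measurable $[0,1]$-valued function $e_t$ such that
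$$\|\tilde g_t\|_{\mathcal H}\le B_{\mathcal H},\qquad|g_t-\tilde g_t|\le\varepsilon_\infty+e_t,\qquad B\cdot Pe_t+Qe_t\le\varepsilon_1.$$

The condition of Theorem 1 is the case $e_t\equiv0$. It extends to $t=+\infty$ by taking a weak limit point of the $\tilde g_t$.

**Notation.** Put $\varepsilon=\varepsilon_\infty+\varepsilon_1$ and $L=\log(e/\delta)$ for $\delta\in(0,1)$. Put $N=\min(n/B,m)$, and assume $N\ge1$. Fix $\gamma\in(0,1]$ and let $b=B/(1+\gamma)$. The *overlap* $\omega_b$ is the total mass of the measure $Q\wedge bP$. It equals $1$ exactly when $Q\le bP$. Unless stated otherwise, constants $C$ depend only on $\gamma$.

## 3 Selective Kernel Mean Matching

### 3.1 Trading Yield for Discrepancy

Our first result concerns the covariates alone and holds for arbitrary $P$ and $Q$. All proofs are in Appendix A.

**Theorem 2** (Discrepancy after selection). *There is $C_0=C_0(\gamma)$ with the following property. For an integer $D\ge1$, let*
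$$\tau_D=\omega_b-\sqrt{\frac{2(1-\omega_b)L}m}-C_0\frac{D+L}N.$$
*With probability at least $1-\delta$, some $(w,a)$ satisfying (1) has*
$$\bar w=\bar a\ge\tau_D\qquad\text{and}\qquad\Delta(w,a)\le C_0\sqrt{T_D/N}.$$

For example, if $Q\le bP$, any $D$ square-integrable features can be balanced exactly after giving up a fraction $O((D+L)/N)$ of the target sample. Under partial overlap, there is a sharp threshold in the yield.

**Proposition 1** (Largest sustainable yield). *Fix $P,Q,k,B,\tau$ and let $n,m\to\infty$.*

1. *If $\tau<\omega_B$, there are $c,C>0$, depending on $\tau$ and $\omega_B$, such that for large $N$ we have $\Delta_\tau\le C\sqrt{T_{\lfloor cN\rfloor}/N}$ with probability at least $1-e^{1-cN}$.*
2. *If $\tau>\omega_B$ and $\mathcal H$ is dense in $L^1(P+Q)$, then $\liminf\Delta_\tau>0$ almost surely.*

### 3.2 Coverage Guarantees under Target Selection

To use Theorem 2, we need a coverage bound in which $B_{\mathcal H}$ multiplies only the observed discrepancy.

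**Theorem 3** (Coverage under empirical discrepancy control). *Let Assumption A hold, and let $(w,a)$ be any measurable function of the covariates satisfying (1). There is an absolute constant $C$ such that, with probability at least $1-\delta$, for all $\alpha\in(0,1)$,*
$$\bar a\,|F_a(\hat q)-(1-\alpha)|\le C\eta,\qquad|F(\hat q)-(1-\alpha)|\le1-\bar a+C\eta,$$
*where $\eta=B_{\mathcal H}\Delta(w,a)+\varepsilon+\sqrt{L/N}$. If $e_t\equiv0$, this also holds conditionally on $X_1,\dots,X_n$.*

Combining the two theorems gives our main result. Define
$$r_N=\min_{D\ge1}\Big\{\frac DN+B_{\mathcal H}\sqrt{\frac{T_D}N}\Big\}.$$

**Theorem 4** (Coverage error for selective KMM). *Under Assumption A, each of the following holds with probability at least $1-2\delta$, for all $\alpha\in(0,1)$ simultaneously.*

*(i) Fix $D\ge1$ and $0<\tau\le\tau_D$. A solution with yield $\tau$ satisfies*
$$|F_a(\hat q)-(1-\alpha)|\le\frac{C\eta_D}\tau,\qquad|F(\hat q)-(1-\alpha)|\le1-\tau+C\eta_D,$$
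*where $\eta_D=B_{\mathcal H}\sqrt{T_D/N}+\varepsilon+\sqrt{L/N}$.*

*(ii) Let $\hat\tau$ minimize $1-\tau+B_{\mathcal H}\Delta_\tau$ over $[0,1]$. A solution with yield $\hat\tau$ satisfies*
$$|F(\hat q)-(1-\alpha)|\le C\Big(\sqrt{L/N}+\varepsilon+r_N+1-\omega_b\Big).$$

The bounds on $F(\hat q)$ involve no abstention. Selection is used only to compute the weights, and every test point receives a prediction set. The rule in (ii) needs neither the spectrum nor the overlap.

Suppose $Q\le bP$, $m\asymp n/B$ and $\varepsilon=O(N^{-1/2})$. A bound of order $B_{\mathcal H}/\sqrt m$ gives the rate $N^{-1/2}$ only for bounded $B_{\mathcal H}$. Theorem 4 gives it whenever $B_{\mathcal H}^2T_{\lceil\sqrt N\rceil}$ is bounded:

| Spectral tail | Norms for which the error is $O(N^{-1/2})$ |
|---|---|
| $T_D\lesssim D^{-\beta}$ | $B_{\mathcal H}\lesssim N^{\beta/4}$ |
| $T_D\lesssim\exp(-cD^{\beta})$ | $B_{\mathcal H}\lesssim\exp(cN^{\beta/2}/2)$ |
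| rank at most $\sqrt N$ | all $B_{\mathcal H}$ |

Restoring the discarded points also improves the guarantee for the unmodified method.

**Corollary 1** (Standard KMM). *Let Assumption A hold, with $k(x,x)\le1$ and $Q\le bP$. With probability at least $1-2\delta$, a solution with $\tau=1$ satisfies, for all $\alpha$,*
$$|F(\hat q)-(1-\alpha)|\le C\Big(\sqrt{L/N}+\varepsilon+B_{\mathcal H}\min_{D\ge1}\Big\{\frac{D+L}N+\sqrt{\frac{T_D}N}\Big\}\Big).$$

Since $T_D\to0$, the coefficient of $B_{\mathcal H}$ is $o(N^{-1/2})$ for every fixed $k$, $Q$ and $\delta$.

### 3.3 Optimality

Theorem 1 conditions on the covariates and is uniform over conditional laws. We measure optimality in the same spirit. Fix $B_{\mathcal H}>0$, $\varepsilon_\infty\ge0$ and a nonincreasing sequence $T_D^*\ge0$. For a threshold rule $\hat q$, define
$$\mathcal R(\hat q)=\sup_{k,P,Q}\ \mathbb E\ \sup_g\ \mathbb E\big[\,|F(\hat q)-(1-\alpha)|\ \big|\ X_1,\dots,X_n\big].$$
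The outer supremum is over triples with $Q\le bP$ and $T_D\le T_D^*$ for all $D\ge1$. The inner supremum is over conditional score laws with continuous $F$ that satisfy Assumption A with $e_t\equiv0$. The first expectation is an outer expectation if necessary. Let $r_N^*$ be $r_N$ computed from $(T_D^*)$.

**Theorem 5** (Minimax rate). *Let $b\ge1$ and $m\ge n/B$. With constants depending only on $\alpha$ and $\gamma$,*
$$\inf_{\hat q}\mathcal R(\hat q)\asymp\min\big\{1,\ N^{-1/2}+\varepsilon_\infty+r_N^*\big\}.$$
*The rule of Theorem 4(ii) attains this rate. The lower bound holds even for rules that know $P$ and $Q$.*

*Theorem 2 is also sharp. For each integer $1\le J\le4N$, some triple in the class satisfies*
$$\Delta_{1-J/(64N)}\ge\tfrac1{64}\sqrt{T_J^*/N}$$
*with probability at least $1/204$.*

Standard KMM can miss this rate, because one unmatched target point can distort all of its weights.

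**Proposition 2** (Failure without selection). *Let $m=n$, $B=2$, $\gamma=1$, $\varepsilon_0=0$ and $\alpha=1/2$. There is a sequence of problems with $P=Q$, rank-three kernels bounded by $1$, $\varepsilon=0$ and $B_{\mathcal H}=O(n)$, with the following property. On events of probability tending to $e^{-2}$, the coverage of standard KMM tends to $1/3$. The rule of Theorem 4(ii) has error $O_{\mathbb P}(n^{-1/2})$.*

## 4 Selective Conformal Calibration for Classification

When $Y\in[K]$, the function $g_t(x)=\sum_yp_y(x)\mathbf 1\{s(x,y)\le t\}$ jumps, however smooth the class probabilities $p_y$ are. Uniform approximation is then impossible.

**Proposition 3** (A floor for uniform approximation). *If $Y\in[K]$ and $k$ is bounded, the condition of Theorem 1 forces $2\varepsilon_\infty\ge1/K$.*

For binary labels, the bound of Theorem 1 is therefore at least $1/2$. Assumption A has no such floor, and a kernel that sees the scores gives the parametric rate.

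**Corollary 2** (Root-$N$ coverage in classification). *Let $Q\le bP$. Let $s$ take values in $(0,1]$, and let $s(X,Y)$ have density at most $A$ in both populations. Let $k_0\le1$ be a kernel whose spectral tails under $Q$ are at most $AD^{-\beta}$ for some $\beta>0$. Suppose $\sum_y\|p_y\|_{\mathcal H_0}^2\le A$, where $\mathcal H_0$ is its RKHS. Run selective KMM with*
$$k(x,x')=k_0(x,x')\sum_{y=1}^K\sum_{l\ge0}2^{-\beta l/4}\,\mathbf 1\big\{\lceil2^ls(x,y)\rceil=\lceil2^ls(x',y)\rceil\big\}$$
*and yield $\tau=1-C_1\sqrt{L/N}>0$, for a sufficiently large $C_1=C_1(\gamma,K)$. With probability at least $1-2\delta$,*
$$\sup_\alpha|F(\hat q)-(1-\alpha)|\le C(\gamma,B,K,A,\beta)\sqrt{L/N}.$$

Neither the score nor the density ratio needs to be continuous in $x$.

## 5 Conclusion

Target selection is useful even under full overlap. Discarding a small fraction of the target sample turns KMM into a procedure with the optimal design-conditional coverage rate.

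Several limitations remain. Our constants are large and have not been optimized. The lower bound concerns real-valued scores and guarantees conditional on the calibration covariates; the unconditional minimax risk may be smaller. Finally, Theorem 4 uses the weights of the joint program. LDS implement a variant that rounds $a$ and reruns KMM, and we have not bounded the discrepancy of that variant.

## References

- Audibert, J.-Y. and Catoni, O. (2011). Robust linear least squares regression. *Ann. Statist.*
- Chatalic, A., Schreuder, N., Rudi, A. and Rosasco, L. (2022). Nyström kernel mean embeddings. *ICML*.
- del Barrio, E. and Matrán, C. (2013). Rates of convergence for partial mass problems. *Probab. Theory Relat. Fields*.
- Dereziński, M. and Mahoney, M. (2019). Distributed estimation of the inverse Hessian by determinantal averaging. *NeurIPS*.
- Hayakawa, S. (2026). Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705.
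- Hirshberg, D., Maleki, A. and Zubizarreta, J. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.
- Huang, J., Smola, A., Gretton, A., Borgwardt, K. and Schölkopf, B. (2007). Correcting sample selection bias by unlabeled data. *NIPS 19*.
- Isaev, R., Conrad, A., Belomestny, D., Moulines, E. and Samsonov, S. (2026). Conformalized quantile regression and minimax limits of fixed-score calibration under known covariate shift. arXiv:2609.24929.
- Kallus, N. (2020). Generalized optimal matching methods for causal inference. *JMLR*.
- Kallus, N. and Santacatterina, M. (2019). Optimal estimation of generalized average treatment effects using kernel optimal matching. arXiv:1908.04748.
- Laghuvarapu, S., Deb, R. and Sun, J. (2026). KMM-CP: Practical conformal prediction under covariate shift via selective kernel mean matching. arXiv:2603.26415.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
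- Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*
- Neumayer, S., Schäfer, M. and Ullrich, T. (2026). Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.
- Pournaderi, M. (2026). Sharp training-conditional coverage for conformal prediction under covariate shift. arXiv:2609.33456.
- Segovia-Martín, J., Mazuelas, S. and Liu, A. (2023). Double-weighting for covariate shift adaptation. *ICML*.
- Tibshirani, R., Barber, R., Candès, E. and Ramdas, A. (2019). Conformal prediction under covariate shift. *NeurIPS*.
- Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Wang, J. and Goel, S. (2026). Weight clipping for robust conformal inference under unbounded covariate shifts. arXiv:2605.02072.
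- Yang, Y., Kuchibhotla, A. and Tchetgen Tchetgen, E. (2024). Doubly robust calibration of prediction sets under covariate shift. *JRSS B*.
- Yu, Y. and Szepesvári, C. (2012). Analysis of kernel mean matching under covariate shift. *ICML*.

## A Proofs of Theoretical Results

### A.1 An Offset Inequality for Clipped Linear Functions

In the dual of the selective program, test functions are clipped. We therefore need a deviation bound for clipped linear functions that is linear in the effective dimension, with no logarithm. We use Gaussian PAC-Bayes smoothing, in the spirit of Audibert and Catoni (2011). The key step is a single prior that serves every possible set of clipped coordinates. The expected-determinant identity behind it is standard (see Dereziński and Mahoney, 2019).

Let $\psi(u)=\max(-1,\min(u,1))$. Fix vectors $v_1,\dots,v_n$ in a Hilbert space, and write $h_i=\langle h,v_i\rangle$ for any vector $h$. Define
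$$R(h)=\sum_i\psi(h_i)^2+\|h\|^2,\qquad d=\sum_j\frac{\ell_j}{1+\ell_j},$$
where the $\ell_j$ are the eigenvalues of $\sum_iv_i\otimes v_i$. Projecting $h$ onto the span of the $v_i$ preserves every $h_i$ and does not increase $R(h)$, so we work in that span. For $I\subseteq[n]$ and $\varsigma>0$, let
$$M_I=\mathrm{Id}+\sum_{i\in I}v_i\otimes v_i,\qquad\mu_I=\mathcal N(0,\varsigma^2M_I^{-1}).$$

**Lemma 1.** *Let $\mathsf A$ contain each index independently with probability $p\in(0,1)$, and let $\Pi=\mathbb E\,\mu_{\mathsf A}$. For every $I\subseteq[n]$,*
$$\Pi\ge(1-p)^{|I^c|}\,p^d\,\mu_I.$$

*Proof.* The event $\mathsf A\subseteq I$ has probability $(1-p)^{|I^c|}$. On it, $M_{\mathsf A}\preceq M_I$, so
$$\frac{d\mu_{\mathsf A}}{d\mu_I}\ge\Big(\frac{\det M_{\mathsf A}}{\det M_I}\Big)^{1/2}\ge\frac{\det M_{\mathsf A}}{\det M_I}.$$
The determinant is affine in the coefficient of each rank-one term. Hence, if $\ell_j'\le\ell_j$ are the eigenvalues of $M_I-\mathrm{Id}$,
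$$\frac{\mathbb E[\det M_{\mathsf A}\mid\mathsf A\subseteq I]}{\det M_I}=\prod_j\frac{1+p\ell_j'}{1+\ell_j'}\ge\prod_jp^{\ell_j'/(1+\ell_j')}\ge p^d,$$
by the weighted AM–GM inequality. ∎

**Lemma 2.** *Let $\chi_1,\dots,\chi_n$ be independent uniform signs. For each $\theta\in(0,1/2]$ there is $u_\theta>0$, depending only on $\theta$, such that*
$$\mathbb E\exp\Big(u_\theta\sup_h\Big\{\sum_i\chi_i\psi(h_i)-8\theta R(h)\Big\}\Big)\le e^d.$$

*Proof.* Put $\eta=\theta^3$, $\varsigma=\theta^{-2}$ and $p=1/(2\varsigma^2)$. Let $E_0$ be spanned by the eigenvectors with $\ell_j>\eta^2$. Its dimension satisfies $D_0\le2d/\eta^2$.

**1. A finite set of patterns.** For a vector $x$, let
$$U(x)=\{i:|x_i|>\theta\},\qquad W(x)=\sum_i\min(x_i^2/\theta^2,1)\ge|U(x)|.$$
Let $\mathcal Z(x)$ consist of all $z\in\mathbb R^n$ such that, for some $f\in E_0$,
$$z_i=x_i\quad(i\notin U(x)),\qquad z_i=\mathbf 1\{f_i>1\}-\mathbf 1\{f_i<-1\}\quad(i\in U(x)).$$
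Every such $z$ has $\|z\|_2^2\le W(x)$.

The sets $\{i:f_i>1\}$, for $f\in E_0$, form a class of VC dimension at most $D_0$. By Sauer's lemma, the number of their traces on a set $U$ is at most
$$\sum_{j\le D_0}\binom{|U|}j\le\eta^{-2D_0}(1+\eta^2)^{|U|}.$$
Therefore $\log|\mathcal Z(x)|\le2\eta^2W(x)+4D_0\log(1/\eta)$.

**2. Change of measure.** Let $H(x)=\max_{z\in\mathcal Z(x)}\langle\chi,z\rangle$ and
$$\mathcal E=\int\frac1{|\mathcal Z(x)|}\sum_{z\in\mathcal Z(x)}e^{\eta\langle\chi,z\rangle-\eta^2W(x)/2}\,\Pi(dx).$$
Then $\mathbb E\,\mathcal E\le1$. By the Donsker–Varadhan inequality, every probability measure $\rho$ satisfies
$$\eta\,\rho H\le\tfrac52\eta^2\rho W+4D_0\log(1/\eta)+\mathrm{KL}(\rho\|\Pi)+\log\mathcal E. \tag{2}$$

Fix $h$, and take $I=\{i:|h_i|\le1\}$ and $\rho=\mathcal N(h,\varsigma^2M_I^{-1})$. Note that $R:=R(h)=|I^c|+\langle h,M_Ih\rangle$. Lemma 1 and the bound $-\log(1-p)\le2p$ give
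$$\mathrm{KL}(\rho\|\Pi)\le R/\varsigma^2+d\log(2\varsigma^2). \tag{3}$$
Under $\rho$, the coordinate $x_i$ is Gaussian with mean $h_i$, and
$$\sum_{i\in I}\operatorname{Var}x_i=\varsigma^2\operatorname{tr}(\mathrm{Id}-M_I^{-1})\le\varsigma^2d.$$
It follows that
$$\rho W\le\theta^{-2}(R+\varsigma^2d). \tag{4}$$

**3. Approximation by patterns.** Let $f$ be the projection of $h$ onto $E_0$, so that $\sum_i(h_i-f_i)^2\le\eta^2\|h\|^2$. We have
$$\psi(f_i)=\int_0^1\big(\mathbf 1\{f_i/u>1\}-\mathbf 1\{f_i/u<-1\}\big)\,du.$$
Thus the vector equal to $\psi(f_i)$ on $U(x)$ and to $x_i$ elsewhere lies in the convex hull of $\mathcal Z(x)$. Consequently, for every $x$,
$$\sum_i\chi_i\psi(h_i)\le H(x)+\sum_{i\in U(x)}|h_i-f_i|+\sum_i\chi_i\big(\psi(h_i)-x_i\big)\mathbf 1\{|x_i|\le\theta\}.$$
Integrate against $\rho$. The error terms are bounded as follows.

- By Cauchy–Schwarz, the middle sum contributes at most $\eta\sqrt{R\,\rho W}\le\eta(\rho W+R)/2$.
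- For $i\in I$, the variable $\psi(h_i)-x_i$ is centered. Its integral over $\{|x_i|\le\theta\}$ is therefore minus its integral over the complement. This has absolute value at most $\sqrt{\operatorname{Var}(x_i)\,\rho(i\in U)}$. These indices contribute at most $\sqrt{\varsigma^2d\,\rho W}\le\eta\,\rho W+\varsigma^2d/(4\eta)$.
- For $i\notin I$, the interval $[-\theta,\theta]$ is at distance at least $1/2$ from $h_i$. At such a distance from its mean, any Gaussian density is at most $2/\sqrt{2\pi e}<1/2$. So $\rho(|x_i|\le\theta)\le\theta$, and these indices contribute at most $2\theta R$.

**4. Conclusion.** Combining these bounds with (2)–(4) gives, for some $C_\theta\ge1$,
$$\sum_i\chi_i\psi(h_i)\le\Big(\frac{4\eta}{\theta^2}+\frac\eta2+2\theta+\frac1{\eta\varsigma^2}\Big)R+\frac{C_\theta d+\log\mathcal E}\eta .$$
The coefficient of $R$ is at most $8\theta$, and $\mathcal E$ does not depend on $h$. Take $u_\theta=\eta/C_\theta$ and use $\mathbb E\,\mathcal E^{1/C_\theta}\le1$. ∎

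**Lemma 3.** *Let $V,V_1,\dots,V_n$ be i.i.d. in a separable Hilbert space. Let $E$ be a subspace of dimension $D'$, and put $T'=\mathbb E\operatorname{dist}^2(V,E)$. Let $G:[-1,1]\to\mathbb R$ be $2$-Lipschitz with $G(0)=0$, and let $c\in(0,1/2]$. Write $\psi_h(v)=\psi(\langle h,v\rangle)$. With probability at least $1-\delta$, for all $h$,*
$$\sum_iG(\psi_h(V_i))-n\,\mathbb EG(\psi_h(V))\le cn\,\mathbb E\psi_h(V)^2+c\|h\|^2+C_c\Big(D'+nT'+\log\frac1\delta\Big).$$

*Proof.* We use the offset symmetrization of Liang et al. (2015). Let $\Xi$ be the supremum over $h$ of the left side minus the first two terms on the right. The function $\tilde G(u)=G(u)+cu^2/2$ is $3$-Lipschitz on $[-1,1]$, and
$$\Xi=\sup_h\Big\{\sum_i\tilde G(\psi_h(V_i))-n\mathbb E\tilde G(\psi_h(V))-\frac c2\sum_i\psi_h(V_i)^2-\frac{cn}2\mathbb E\psi_h(V)^2-c\|h\|^2\Big\}.$$
Replace the expectations by an independent sample, using Jensen's inequality. The quadratic terms are then symmetric in the two samples, so we may insert random signs. Splitting the supremum in two and using convexity gives, for $u>0$,
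$$\mathbb Ee^{u\Xi}\le\mathbb E\exp\Big(2u\sup_h\Big\{\sum_i\chi_i\tilde G(\psi_h(V_i))-\frac c2R(h)\Big\}\Big),$$
where $R$ is formed from $V_1,\dots,V_n$.

We may now replace $\tilde G(\psi_h(V_i))$ by $3\psi_h(V_i)$, one coordinate at a time, as in Ledoux and Talagrand (1991, Theorem 4.12). To see this, take a set of pairs $(t_1,t_2)$ and put $A_\pm=\sup(t_1\pm\tilde G(t_2))$ and $A'_\pm=\sup(t_1\pm3t_2)$. Then $A_++A_-\le A'_++A'_-$ and $\max A_\pm\le\max A'_\pm$. Hence $\Phi(A_+)+\Phi(A_-)\le\Phi(A'_+)+\Phi(A'_-)$ for every convex increasing $\Phi$.

Lemma 2, with $\theta=c/48$ and $u=u_\theta/6$, now gives $\mathbb Ee^{u\Xi}\le\mathbb Ee^d$.

To bound $d$, enlarge $E$ to $E'$ by adjoining every $V_i$ with $\operatorname{dist}(V_i,E)>1$. Then
$$d\le\dim E'+\sum_{j>\dim E'}\ell_j\le\dim E'+\sum_i\operatorname{dist}^2(V_i,E')\le D'+\sum_i\min\{1,\operatorname{dist}^2(V_i,E)\}.$$
Since $e^x\le1+2x$ on $[0,1]$, we obtain $\mathbb Ee^d\le e^{D'+2nT'}$. Markov's inequality finishes the proof. ∎

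### A.2 Proof of Theorem 2

**1. Thin both samples to a common measure.** Let $\nu=Q\wedge bP$. Given the covariates, draw independent Bernoulli variables $\xi_i$ and $\zeta_j$ with means $b^{-1}\frac{d\nu}{dP}(X_i)$ and $\frac{d\nu}{dQ}(Z_j)$. These are used only in the proof. The measures
$$\nu_S=\frac bn\sum_i\xi_i\delta_{X_i},\qquad\nu_T=\frac1m\sum_j\zeta_j\delta_{Z_j}$$
both have mean $\nu$. By Bernstein's inequality, with probability at least $1-\delta/e$,
$$\bar\zeta\ge\omega_b-\sqrt{2(1-\omega_b)L/m}-L/m. \tag{5}$$

**2. Dualize a penalized program.** Fix $T>T_D$ and $\Lambda>0$. Put $\lambda=\sqrt{NT}/(D+L)$ and $\varphi_\Lambda=(\Lambda,\varphi)\in\mathbb R\oplus\mathcal H$. Let $\mathcal V_\Lambda$ be the minimum of
$$\Big\|\frac1m\sum_ja_j\varphi_\Lambda(Z_j)-\frac1n\sum_iw_i\varphi_\Lambda(X_i)\Big\|+\lambda(\bar\zeta-\bar a)$$
over $0\le w_i\le B\xi_i$ and $0\le a_j\le\zeta_j$.

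Write the norm as a supremum over $f=\langle h,\varphi_\Lambda\rangle$ with $\|h\|\le1$. The minimax theorem, followed by minimization in each coordinate, gives
$$\mathcal V_\Lambda=\sup_f\big\{\nu_T(f\wedge\lambda)-(1+\gamma)\nu_Sf_+\big\}\le\sup_f\big\{\nu_T[f]-(1+\gamma)\nu_S[f]_+\big\}, \tag{6}$$
where $[f]=\lambda\psi(f/\lambda)$.

**3. Bound the dual.** Put $n_S=n/b\ge N$ and $\kappa^2=\lambda\sqrt{n_ST}$. Apply Lemma 3 with
$$V_i=\xi_i\varphi_\Lambda(X_i)/\kappa,\qquad G(u)=-(1+\gamma)u_+,\qquad c=\gamma/2.$$
For $E$, take the span of the constant coordinate and the top $D$ eigenvectors. Then $D'\le D+1$, and $nT'\le n_ST/\kappa^2$ because $\nu\le Q$.

Evaluate the conclusion at $\kappa h/\lambda$, multiply by $\lambda/n_S$, and use $\psi^2\le|\psi|$. With probability at least $1-\delta/4$, for all $f$ as above,
$$(1+\gamma)(\nu-\nu_S)[f]_+\le\frac\gamma2\nu|[f]|+\frac{C\lambda}{n_S}\Big(\frac{\kappa^2}{\lambda^2}+\frac{n_ST}{\kappa^2}+D+L\Big)\le\frac\gamma2\nu|[f]|+3C\sqrt{\frac TN}.$$
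Apply the same argument to the target sample, with $G(u)=u$ and with $m$ in place of $n_S$. With probability at least $1-\delta/4$, for all $f$,
$$(\nu_T-\nu)[f]\le\frac\gamma2\nu|[f]|+3C\sqrt{\frac TN}.$$
Every real $u$ satisfies $u-(1+\gamma)u_++\gamma|u|\le0$. Adding the two bounds and using (6) therefore gives $\mathcal V_\Lambda\le6C\sqrt{T/N}$ with probability at least $1-\delta/2$.

**4. Pass to the limit.** The value $\mathcal V_\Lambda$ is nondecreasing in $\Lambda$. So the last bound holds for all $\Lambda$ simultaneously, with the same probability. Let $\Lambda\to\infty$ and take a limit point $(w,a)$ of minimizers. It satisfies $\bar w=\bar a$ and
$$\Delta(w,a)+\lambda(\bar\zeta-\bar a)\le6C\sqrt{T/N}.$$
Both terms on the left are nonnegative. Hence $\Delta(w,a)\le6C\sqrt{T/N}$ and $\bar\zeta-\bar a\le6C(D+L)/N$.

Together with (5), this proves the theorem with $C_0=6C+1$ and with $T$ in place of $T_D$. The events that such a pair exists decrease as $T\downarrow T_D$, and the feasible set is compact. The claim follows. ∎

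### A.3 Proof of Proposition 1

Suppose $\tau<\omega_B$. Since $\omega_b\ge\omega_B/(1+\gamma)$, we can choose $\gamma$ with $\omega_B/(1+\gamma)>\tau$. Apply Theorem 2 with $D=\lfloor cN\rfloor$ and $L=cN$, where $c$ is small enough that $\tau_D\ge\tau$.

Now suppose $\tau>\omega_B$. Let $O$ be the positive set in a Hahn decomposition of $Q-BP$, so that $\omega_B=Q(O^c)+BP(O)$. For any feasible $(w,a)$ and any $h\in\mathcal H$,
$$\|h\|\,\Delta(w,a)\ge\tau-Q_m(O^c)-BP_n(O)-(Q_m+BP_n)|h-\mathbf 1_O|.$$
Choose $h$ with $(Q+BP)|h-\mathbf 1_O|<\tau-\omega_B$. By the strong law, the right side has a positive limit. ∎

### A.4 Proof of Theorem 3

We may assume $L\le N$, since otherwise the claims are trivial. Define
$$\widehat G(t)=\frac1n\sum_iw_i\mathbf 1\{S_i\le t\},\qquad G(t)=\frac1m\sum_ja_jg_t(Z_j).$$
Let $M=\lceil\sqrt N\rceil$, and choose $-\infty=t_0<\dots<t_M=+\infty$ with $F(t_l)=l/M$.

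**1. Three concentration bounds.** Each of the following holds with probability at least $1-\delta/3$.

(a) Given the covariates, the scores are independent and the weights are fixed. Steps 3 and 4 of the proof of Theorem 3 in LDS show that, in this situation,
$$\sup_t\Big|\widehat G(t)-\frac1n\sum_iw_ig_t(X_i)\Big|\le\Big(4+\sqrt{\tfrac12\log\tfrac3\delta}\Big)\frac{\|w\|_2}n.$$
Here $\|w\|_2^2/n^2\le B\bar w/n\le2/N$.

(b) The function $t\mapsto Q_mg_t$ is the conditional expectation, given the $Z_j$, of the empirical CDF of their unobserved scores. The DKW inequality bounds the probability that this empirical CDF deviates from $F$ by more than $u$ by $2e^{-2mu^2}$ (Massart, 1990). Jensen's inequality then gives $\mathbb E\exp(m\sup_t|Q_mg_t-F(t)|^2)\le3$. Hence
$$\sup_t|Q_mg_t-F(t)|\le C\sqrt{L/m}.$$

(c) Each $BP_ne_{t_l}+Q_me_{t_l}$ is a sum of independent terms in $[0,1/N]$, with total mean at most $\varepsilon_1$. Its moment generating function at $N$ is therefore at most $e^{2N\varepsilon_1}$. By a union bound,
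$$\max_{1\le l\le M}(BP_ne_{t_l}+Q_me_{t_l})\le2\varepsilon_1+\frac{\log(3M/\delta)}N\le2\varepsilon_1+C\sqrt{L/N}.$$

**2. Compare on the grid.** By the reproducing property, the two weighted averages of $\tilde g_t$ differ by at most $B_{\mathcal H}\Delta(w,a)$. Set
$$\eta'=B_{\mathcal H}\Delta(w,a)+3\varepsilon+C'\sqrt{L/N},$$
with $C'$ a large absolute constant. Bounds (a) and (c) give $|\widehat G(t_l)-G(t_l)|\le\eta'$ for all $l$. For $l=M$, this says $|\bar w-\bar a|\le\eta'$. Bound (b) gives
$$0\le G(t_{l+1})-G(t_l)\le Q_m(g_{t_{l+1}}-g_{t_l})\le\eta'.$$

**3. Invert.** If $\bar w=0$, then $\bar a\le\eta'$ and both claims are trivial. Otherwise, choose $l$ with $t_l<\hat q\le t_{l+1}$. Then $\widehat G(t_l)<(1-\alpha)\bar w\le\widehat G(t_{l+1})$, so
$$G(t_l)-2\eta'\le(1-\alpha)\bar a\le G(t_{l+1})+2\eta'.$$
By monotonicity, $|G(\hat q)-(1-\alpha)\bar a|\le3\eta'$. This is the first claim.

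The second claim follows from (b) and the identity
$$Q_mg_{\hat q}-(1-\alpha)=G(\hat q)-(1-\alpha)\bar a+\frac1m\sum_j(1-a_j)\big(g_{\hat q}(Z_j)-(1-\alpha)\big).$$
If $e_t\equiv0$, then (c) is not needed, and (a) and (b) hold conditionally on the $X_i$. ∎

### A.5 Proofs of Theorem 4 and Corollary 1

Assume $L\le N$, as we may, and work on the events of Theorems 2 and 3.

For part (i), $\Delta_\tau\le C_0\sqrt{T_D/N}$ and $\bar a\ge\tau$. Theorem 3 gives both claims.

For part (ii), let $D$ attain $r_N$. Comparison with the pair from Theorem 2 gives
$$1-\hat\tau+B_{\mathcal H}\Delta_{\hat\tau}\le1-\tau_D+C_0B_{\mathcal H}\sqrt{T_D/N}\le2(1-\omega_b)+C(r_N+L/N). \tag{7}$$
Now apply Theorem 3.

For Corollary 1, take the pair from Theorem 2. Raise every $a_j$ to $1$, and raise the $w_i$ within $[0,B]$ until $\bar w=1$. Since $\|\varphi\|\le1$, this increases $\Delta$ by at most $2(1-\tau_D)=2C_0(D+L)/N$. This bounds $\Delta_1$, and Theorem 3 applies. ∎

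### A.6 Proof of Theorem 5

**1. Upper bound.** Integrating the conditional form of Theorem 3 over $\delta$ bounds the conditional expected error by
$$C\,\mathbb E\big[\min\{1,\,1-\hat\tau+B_{\mathcal H}\Delta_{\hat\tau}\}\mid X_1,\dots,X_n\big]+C(\varepsilon_\infty+N^{-1/2}).$$
This does not depend on the conditional score law. Take expectations and use (7) with $\delta=1/(2\sqrt N)$.

**2. A design with empty cells.** Here $N=n/B$, so $n/b\le2N$. On $[0,1)\cup\{*\}$, let $Q$ be Lebesgue measure on $[0,1)$, and let $P=Q/b+(1-1/b)\delta_*$. Fix an integer $1\le J\le4N$ and disjoint intervals $I_1,\dots,I_J$ of length $1/(4N)$. Put $\kappa=NT_J^*/J$. With orthonormal vectors $o_*,o_0,\dots,o_J$, define
$$\varphi(*)=\frac4{B_{\mathcal H}}o_*,\qquad\varphi(x)=\frac4{B_{\mathcal H}}o_0+\sqrt\kappa\sum_{j=1}^J\mathbf 1_{I_j}(x)\,o_j\quad(x\in[0,1)).$$
For $1\le D\le J$ we have $T_D\le J\kappa/(4N)\le T_D^*$, and for $D>J$ we have $T_D=0$. So this triple belongs to the class.

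Let $U$ be the union of the cells that contain no $X_i$. Each cell is occupied with probability at most $1/2$. By Markov's inequality, $Q(U)\ge J/(16N)$ with probability at least $1/3$. Likewise, more than $12N$ of the $X_i$ lie in $[0,1)$ with probability at most $1/6$.

Thus, with probability at least $1/6$, we have $Q(U)\ge J/(16N)$ and at most $12N$ calibration points in $[0,1)$. Fix such a design.

**3. Two conditional laws.** Put $\pi_0=1/(16\sqrt N)$ and $\pi_1=\frac18\min\{1,B_{\mathcal H}\sqrt{\kappa/J}\}$. Define
$$\pi=\pi_0\mathbf 1_{[0,1)}+\pi_1\mathbf 1_U+\tfrac14\min(\varepsilon_\infty,1)\,\mathbf 1_{[0,1)\setminus\{X_1,\dots,X_n\}}.$$
Since $0\le\pi\le1/2$, the formulas
$$g_t^\pm(x)=t\pm\pi(x)\min(t,1-t),\qquad0\le t\le1,$$
define continuous conditional CDFs on $[0,1]$.

Obtain $\tilde g_t^\pm$ by omitting the last term of $\pi$. We have $\|1\|\le B_{\mathcal H}/2$, $\|\mathbf 1_{[0,1)}\|\le B_{\mathcal H}/4$ and $\|\pi_1\mathbf 1_U\|\le B_{\mathcal H}/8$. Hence both laws satisfy Assumption A with $e_t\equiv0$.

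Each calibration point in $[0,1)$ contributes $\pi_0\log\frac{1+\pi_0}{1-\pi_0}\le3\pi_0^2$ to the KL divergence between the two data distributions. The other observations contribute nothing. The total is at most $36/256$, so by Pinsker's inequality the total variation distance is below $1/2$.

**4. Separation.** Let $\Theta=Q\pi$ and $\alpha_0=\min(\alpha,1-\alpha)$. Clipping a threshold to $[0,1]$ does not change its coverage. For $q\in[0,1]$,
$$\sum_\pm|F^\pm(q)-(1-\alpha)|=2\max\{|q-(1-\alpha)|,\ \Theta\min(q,1-q)\}\ge\alpha_0\Theta.$$
Indeed, either $|q-(1-\alpha)|\ge\alpha_0/2$ or $\min(q,1-q)\ge\alpha_0/2$. Every rule therefore has conditional expected error at least $\alpha_0\Theta/4$ under one of the two laws. Moreover,
$$\Theta\ge\frac1{16\sqrt N}+\frac{\min(\varepsilon_\infty,1)}4+\frac1{128}\min\Big\{\frac JN,\ B_{\mathcal H}\sqrt{\frac{T_J^*}N}\Big\}.$$

Take $J$ to be the largest integer in $[1,4N]$ with $J/N\le B_{\mathcal H}\sqrt{T_J^*/N}$. There are three cases.

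- If no such integer exists, take $J=1$. Then $r_N^*\le2/N$.
- If $J+1\le4N$, maximality gives $r_N^*\le2(J+1)/N\le4J/N$.
- Otherwise $J/N\ge1$.

In each case, $\Theta\gtrsim\min\{1,N^{-1/2}+\varepsilon_\infty+r_N^*\}$. This proves the lower bound.

**5. Sharpness of Theorem 2.** Use the design of step 2 for the given $J$, assuming $T_J^*>0$. When $Q(U)\ge J/(16N)$, the binomial count $mQ_m(U)$ has conditional mean at least $1/16$. By the Paley–Zygmund inequality, $Q_m(U)\ge J/(32N)$ with conditional probability at least $1/68$.

On this event, any $a$ with $\bar a\ge1-J/(64N)$ retains mass at least $J/(64N)$ on $U$, where the source sample has none. Since $\|\mathbf 1_U\|\le\sqrt{J/\kappa}$,
$$\Delta(w,a)\ge\frac J{64N}\sqrt{\frac\kappa J}=\frac1{64}\sqrt{\frac{T_J^*}N}.\qquad∎$$

### A.7 Proof of Proposition 2

Let $P=Q$ live on $\{0,+,-\}$, with mass $1/n$ at $0$ and equal masses at the other two points. Put
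$$\varphi(\pm)=\tfrac12(1,\pm2/n,0),\qquad\varphi(0)=\tfrac12(1,1,1).$$
Every $[0,1]$-valued function then has norm $O(n)$, and $T_3=0$. Thus $r_N\le3/N$, which proves the claim about Theorem 4(ii).

Let the score be uniform on $[1,2]$ at the point $-$, and uniform on $[0,1]$ elsewhere. With probability $(1-1/n)^{2n-1}\to e^{-2}$, no $X_i$ equals $0$ and exactly one $Z_j$ does. On this event, let $u$ be the weighted source mass at $+$ minus that at $-$. For $\tau=1$,
$$4\Delta^2=\frac4{n^2}\Big(u-Q_m(+)+Q_m(-)-\frac12\Big)^2+\frac1{n^2}.$$
The unconstrained minimizer is $u=\frac12+o_{\mathbb P}(1)$. It is feasible for $B=2$ with probability tending to one. KMM therefore puts mass $\frac34+o_{\mathbb P}(1)$ on $+$.

By bound (a) of Section A.4, the weighted median tends to $2/3$. Its target coverage tends to $1/3$. ∎

### A.8 Proof of Proposition 3

Let $y^*(x)$ be the first most likely label at $x$, and let $\mathcal T$ be the range of $x\mapsto s(x,y^*(x))$. If $\mathcal T$ were countable, the target score would give mass at least $1/K$ to a countable set. This contradicts the continuity of $F$.

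For $t<t'$ in $\mathcal T$, choose $x$ with $s(x,y^*(x))=t'$. Then $g_{t'}(x)-g_t(x)\ge1/K$, so
$$\sup_x\sqrt{k(x,x)}\ \|\tilde g_{t'}-\tilde g_t\|_{\mathcal H}\ge1/K-2\varepsilon_\infty.$$
If the right side were positive, $\mathcal H$ would contain an uncountable uniformly separated set. This contradicts separability. ∎

### A.9 Proof of Corollary 2

Let $\varphi_0$ be the feature map of $k_0$. A feature map for $k$ has one block
$$2^{-\beta l/8}\,\varphi_0(x)\,\mathbf 1\{s(x,y)\in I\}$$
for each label $y$, each level $l$ and each dyadic interval $I=((j-1)2^{-l},j2^{-l}]\subseteq(0,1]$. Choose the integer $\ell$ with $\sqrt N\le2^\ell<2\sqrt N$.

**1. Approximation.** For $t\in[0,1]$, put $t'=2^{-\ell}\lfloor2^\ell t\rfloor$. The interval $(0,t']$ is a disjoint union of at most one dyadic interval from each level $l\le\ell$. Hence
$$\|g_{t'}\|_{\mathcal H}^2\le A\sum_{l\le\ell}2^{\beta l/4}\lesssim2^{\beta\ell/4}.$$
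Take $\tilde g_t=g_{t'}$ and $e_t=g_t-g_{t'}$. Values of $t$ outside $[0,1]$ reduce to the endpoints. Assumption A then holds with
$$B_{\mathcal H}^2\lesssim2^{\beta\ell/4},\qquad\varepsilon_\infty=0,\qquad\varepsilon_1\le(B+1)A2^{-\ell}.$$

**2. Spectral tail.** In each block of level $l\le\ell$, keep the top $\lceil2^{(\ell-l)/2}\rceil$ eigendirections of $k_0$. Discard the blocks of higher level. The resulting subspace has dimension at most $D=7K2^\ell$. For each $x$ and each pair $(y,l)$, only one block is active. Therefore
$$T_D\le K\sum_{l\le\ell}2^{-\beta l/4}A\,2^{-\beta(\ell-l)/2}+K\sum_{l>\ell}2^{-\beta l/4}\lesssim2^{-\beta\ell/4}.$$

**3. Conclusion.** We have $B_{\mathcal H}^2T_D\lesssim1$, $\varepsilon\lesssim N^{-1/2}$ and $D\le14K\sqrt N$. Take $C_1=(14K+1)C_0$. The condition $\tau>0$ implies $L\le N$, and hence $\tau\le\tau_D$. Theorem 4(i) gives the result. ∎
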